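# Data-driven Abstractions of Monotone Systems with an Uncertain Offset: a Universal Horizon for Infinite Behaviours

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction built from finite trajectories is certified only up to the length of those trajectories. Known extensions of this certificate to infinite time need quantitative information on the transients, such as a contraction rate or the depth of a bisimulation. We show that this information can be replaced by order structure. We consider order-preserving discrete-time systems in $[0,1]^n$ with a constant offset that pushes every coordinate, observed through $m$ monotone predicates. The dynamics may be discontinuous and multistable. From any initial state, and for all offsets outside a set of measure $\eta$, the trajectory converges to a periodic orbit, and the output has preperiod and period at most $m^n\exp(O(n^3\ln^2(2n/\eta)))$. The bound does not depend on the system. When the offset is sampled with bounded density, this yields a finite bisimulation on most initial conditions, and infinite-horizon probably approximately correct (PAC) guarantees for the data-driven $\ell$-complete abstraction. In fixed dimension $n\ge2$, a horizon of order $\eta^{-(n-1)}$ is necessary.

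## 1 Introduction

Experiments are finite, while most specifications concern all future times. Coppola, Peruffo and Mazo [1] study this gap for unknown deterministic systems with a random initial condition. They assemble the output words of length $\ell$ seen in sampled trajectories into an $\ell$-complete abstraction, and use scenario theory to bound the probability of a missing behaviour within the sampling horizon.

To pass to infinite time, they assume a known function relating the probability of reaching a set within $k$ steps to the probability of ever reaching it. They obtain this function in two cases: systems with a finite bisimulation of known depth, and stable affine systems with known contraction and margin bounds. Both cases presuppose a bound on the transients of a system that is otherwise unknown. We ask whether a broad nonlinear class admits one sampling horizon that works for all its members, with no stability or regularity information.

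**Contributions.** We give a positive answer for bounded monotone systems with an uncertain constant offset that acts on every coordinate.

- For every initial state and almost every offset, the trajectory converges to a periodic orbit. The period has a tail bound that depends only on the dimension (Theorem 1). Continuity and strong monotonicity are not assumed.
- Outputs defined by finitely many monotone predicates, such as grid labels, are exactly periodic after an explicit time, outside a small set of offsets (Theorem 2).
- If the offset has bounded density, the system has a finite bisimulation of explicit depth on a set of probability $1-\gamma$. The guarantee of [1] then extends to infinite time at an additive cost $\gamma$ (Theorem 3).
- In fixed dimension our horizon is quasi-polynomial in $1/\gamma$. No method can estimate infinite-horizon probabilities over this class with a horizon below order $\gamma^{-(n-1)}$ (Proposition 1).

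**Related Work.** The guarantees of [1] are extended to control systems in [2], where long horizons are handled through additional knowledge such as Lipschitz and contraction constants. For monotone systems, sampled transitions give sound models [4] and complete pairs of abstractions for lower-closed specifications [5]. Safety guarantees are obtained from trajectories in [6] and from simulator queries in [7]. We use only passively sampled output symbols, treat arbitrary specifications, and fix the trajectory length in advance.

Theorem 1 belongs to the line of generic convergence results begun by Hirsch [8]. For smooth strongly monotone maps, convergence to cycles is generic [9] and prevalent [11], and the stable periods have a bound that depends on the map [10]. Period bounds that depend only on the dimension are known under further structure, such as nonexpansiveness, subhomogeneity or convexity [12, 13]. Those results concern a fixed map, whereas we vary an offset, so Theorem 1 does not contain them. We know of no earlier almost-everywhere periodicity theorem, or universal period estimate, for arbitrary order-preserving maps.

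Two of our tools adapt known ideas. Lemma 2 is a form of the sliding method [14], and Lemma 3 compares true orbits with a closed pseudo-orbit, in the spirit of [15]. The main new step is a volume inequality (Lemma 6). The lower bound uses the standard device of placing arbitrary dynamics on an antichain; see e.g. [16].

## 2 Preliminaries

### 2.1 Notation

Inequalities and limits of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. The Lebesgue measure of $I\subset\mathbb R$ is $|I|$. An infinite word $y_0y_1\ldots$ is a *$K$-lasso* if there are $T\ge0$ and $d\ge1$ with $T+d\le K$ such that $y_{k+d}=y_k$ for all $k\ge T$.

**Lemma 1.** *Every suffix of a $K$-lasso is a $K$-lasso. Every $\ell$-long subword of a $K$-lasso occurs in its first $K+\ell-1$ symbols. Two $K$-lassos with the same first $2K$ symbols are equal.*

*Proof.* The first two claims follow from the definition. For the third, let the parameters be $(T,d)$ and $(T',d')$. From time $\max(T,T')$ both words are periodic, and they agree in $d+d'$ consecutive places. They are therefore equal by the Fine–Wilf theorem [17]. ∎

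### 2.2 Scenario Theory Background

Draw $N$ i.i.d. words of length $H$ and collect their $\ell$-long subwords in a set $\mathcal X_\ell^N$. Let $s_N^*$ be the least number of these samples that produce the same set. For $\beta\in(0,1)$, put $\epsilon(N,\beta,N)=1$ and

$$\epsilon(s,\beta,N)=1-\left(\frac{\beta}{N\binom Ns}\right)^{1/(N-s)},\qquad s<N .$$

By [3, Theorem 1], applied as in [1], with confidence at least $1-\beta$,

$$\mathbb P\big[\text{a fresh }H\text{-long word has an }\ell\text{-long subword outside }\mathcal X_\ell^N\big]\le\epsilon(s_N^*,\beta,N).\tag{1}$$

> **Problem Statement.** Choose $H$ before any data are collected, and without knowledge of the transients, so that a bound like (1) holds for infinite behaviours.

## 3 Sampling and Abstractions

### 3.1 Modeling Framework

We consider systems

$$x_{k+1}=F(x_k,u),\qquad y_k=h(x_k,u),\qquad (x_0,u)\sim\mathcal P,\tag{2}$$

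where the scalar *offset* $u$ is constant along a trajectory. It may model an uncertain demand, bias or ambient condition. With the state $(x,u)$, this is a deterministic system with random initialisation in the sense of [1].

**Assumption A (dynamics).** The set $X\subseteq[0,1]^n$ is closed, $U$ is a compact interval, and $F:X\times U\to X$ is a Borel map such that

$$x\le x',\ u\le u'\quad\Longrightarrow\quad F(x',u')\ge F(x,u)+(u'-u)\mathbf 1 .$$

**Assumption B (outputs).** The output $h$ is a function of $m\ge1$ order-preserving Borel predicates $g_1,\dots,g_m:X\times U\to\{0,1\}$.

**Assumption C (sampling).** Under $\mathcal P$, the conditional law of $u$ given $x_0$ has a density bounded by $\rho$.

Only $n$, $m$ and $\rho$ need to be known, and only $y_k$ is observed. The law of $x_0$ is arbitrary. Assumption A forces $|U|\le1$, so $\rho\ge1$. The map $h$ itself need not be monotone, and any labelling of a rectangular grid is allowed.

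**Example 1.** Let $f:[0,1]^n\to[0,\frac12]^n$ be any order-preserving Borel map. Then $F(x,u)=f(x)+u\mathbf 1$ with $U=[0,\frac12]$ satisfies Assumption A. The map $f$ may combine nonnegative weights, minima, maxima, saturations, quantisers and hard thresholds.

**Remark 1.** Other bounded domains, other orthant orders, and any known positive lower bound on the gain of the offset reduce to Assumption A by reflection and rescaling. The offset may also need $r$ steps to reach every coordinate. If $F$ is order-preserving and its $r$-step map satisfies Assumption A, we apply our results to that map, with the $mr$ predicates observed during $r$ steps.

### 3.2 Data-driven Abstraction

We use the construction of [1] unchanged. The *strongest $\ell$-complete abstraction* (S$\ell$-CA) has as states the $\ell$-long subwords of the behaviours of the system. There is a transition from one word to another when the last $\ell-1$ symbols of the former are the first $\ell-1$ symbols of the latter. A state outputs its first symbol.

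The *data-driven* abstraction $\mathcal S_\ell^N$ applies the same rule to $\mathcal X_\ell^N$, with every state initial. An infinite word is thus a behaviour of $\mathcal S_\ell^N$ whenever all its $\ell$-long subwords have been collected. The domino completion of [1] only adds behaviours, so it does not affect our bounds.

We write $\mathbb P[\mathcal S\preceq_{\mathcal B}\mathcal S_\ell^N]$ for the probability that a fresh infinite behaviour of (2) is a behaviour of $\mathcal S_\ell^N$. For a set $S$ of $\ell$-long words, $\mu_0^k(S)$ is the probability that a word of $S$ starts at one of the times $0,\dots,k$. The standing hypothesis of [1] for infinite horizons is $\mu_0^k(S)\ge\varphi(k)\mu_0^\infty(S)$ with $\varphi$ known. We prove an additive substitute for it.

## 4 Infinite Behaviours

### 4.1 Convergence to Periodic Orbits

For $\eta\in(0,1)$ define

$$Q(\eta)=\left\lceil\frac{84n}{\eta}\right\rceil^{14n\lceil10n\ln(2/\eta)\rceil}.$$

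**Theorem 1.** *Let Assumption A hold, and fix $x_0\in X$ and $\eta\in(0,1)$. For all $u\in U$ outside a set of measure at most $\eta$, the trajectory from $x_0$ converges to a periodic orbit of $F(\cdot,u)$ of period at most $Q(\eta)$. In particular, it converges to a periodic orbit for almost every $u$.*

*Proof.* See Appendices A.1–A.3. ∎

The idea is to compare a time-shifted trajectory with trajectories that have larger offsets. If the shift is not a period, domination starts only at some strictly larger offset, where the trajectory must jump as a function of $u$. In one coordinate, this jump covers the whole increment of the shifted trajectory over the offsets that it starts to dominate. Each new level of oscillation therefore uses up a fixed fraction of the available volume. The offset itself requires a minimum volume, so few offsets can support many levels.

### 4.2 Periodicity of the Output

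Convergence alone gives no sampling horizon. The next result supplies one. With $Q=Q(\eta/2)$, define

$$K(\eta)=Q\left\lceil\frac{24\,m\,Q^2}{\eta}\right\rceil^{n}\le m^n\exp\!\big(O(n^3\ln^2(2n/\eta))\big),$$

where the implied constant is absolute.

**Theorem 2.** *Let Assumptions A and B hold, and fix $x_0\in X$ and $\eta\in(0,1)$. For all $u\in U$ outside a set of measure at most $\eta$, the behaviour of (2) is a $K(\eta)$-lasso.*

*Proof.* See Appendix A.4. ∎

### 4.3 Bisimulation and PAC Guarantees

**Theorem 3.** *Let Assumptions A–C hold, let $\gamma,\beta\in(0,1)$, and put $K=K(\gamma/\rho)$.*

1. *There is a forward invariant set of initial conditions, of probability at least $1-\gamma$, on which every behaviour is a $K$-lasso. The system restricted to this set has a finite bisimulation, and its S$\ell$-CA is deterministic for $\ell=2K+1$.*
2. *For every $\ell$ and every set $S$ of $\ell$-long words, $\mu_0^\infty(S)\le\mu_0^{K-1}(S)+\gamma$.*
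3. *For every $\ell$ and $H\ge K+\ell-1$, the abstraction built from $N$ trajectories of length $H$ satisfies*
$$\mathbb P^N\Big[\ \mathbb P[\mathcal S\preceq_{\mathcal B}\mathcal S_\ell^N]\ge1-\epsilon(s_N^*,\beta,N)-\gamma\ \Big]\ge1-\beta .$$
4. *The probability of any given Borel set of infinite behaviours can be estimated from $N$ trajectories of length $2K$, with error at most $\gamma+\sqrt{\ln(2/\beta)/(2N)}$ and confidence $1-\beta$.*

*Proof.* Let $\mathcal D_K$ be the Borel set of pairs $(x_0,u)$ whose behaviour is a $K$-lasso. Conditioning on $x_0$, Theorem 2 and Assumption C give $\mathcal P(\mathcal D_K)\ge1-\gamma$.

By Lemma 1, $\mathcal D_K$ is forward invariant. Equality of behaviours is a bisimulation on it, with finitely many classes. Any $2K$ consecutive symbols determine the next one, so the S$\ell$-CA with $\ell=2K+1$ is deterministic. This proves item 1.

On $\mathcal D_K$, every word that ever occurs starts at some time before $K$. This proves item 2. Item 3 follows from (1) and item 2, applied to the set of uncollected words.

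For item 4, extend each sampled prefix to the unique $K$-lasso with that prefix, or to a fixed word if there is none. The extension is the true behaviour on $\mathcal D_K$. The empirical frequency of the specification thus has bias at most $\gamma$, and Hoeffding's inequality gives the claim. ∎

The result also applies to a single plant whose offset is the same in all experiments.

**Corollary 1.** *Let Assumptions A and B hold, let $x_0$ have any fixed law, and let $\gamma,\eta\in(0,1)$. For all $u$ outside a set of measure at most $\eta$, items 1–4 hold for the system with the fixed offset $u$, with $K=K(\gamma\eta)$.*

*Proof.* By Theorem 2 and Fubini's theorem, $\int_U\mathbb P[(x_0,u)\notin\mathcal D_K]\,du\le\gamma\eta$. The integrand exceeds $\gamma$ only on a set of measure at most $\eta$. Off this set, the proof of Theorem 3 applies. ∎

## 5 Examples and Limitations

### 5.1 A Lower Bound on the Horizon

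**Proposition 1.** *For all integers $n,q\ge2$ there are an integer $L\ge q^{n-1}/n$ and two systems satisfying Assumptions A–C, with $m=1$, $\rho=2$ and the same $\mathcal P$, with the following property. With probability $1/(q+1)$ their behaviours are $0^L1^\omega$ and $0^\omega$ respectively, and otherwise their behaviours coincide.*

*Proof.* The coordinate sum takes at most $nq$ values on $\{1,\dots,q\}^n$. Let $a_0,\dots,a_{L-1}$ be a largest level set, with sum $s$. Then $L\ge\max(2,q^{n-1}/n)$.

Define $\Phi$ on $\mathbb Z^n$ to be $(q+1)\mathbf 1$ at points with sum above $s$, and set $\Phi(a_j)=a_{j+1}$ for $j<L-1$. In the first system set $\Phi(a_{L-1})=(q+1)\mathbf 1$. All remaining values, including $\Phi(a_{L-1})$ in the second system, are $0$. Distinct comparable points have different sums, so both maps are order-preserving.

With $\sigma=1/(2q+2)$, take $X=[0,1]^n$ and

$$F(x,u)=\sigma\Phi(\lfloor x/\sigma\rfloor)+u\mathbf 1,\qquad x_0=\sigma a_0,\qquad u\text{ uniform on }[0,\tfrac12].$$

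The output is $1$ when the first coordinate is at least $\frac12$, and $0$ otherwise.

If $u<\sigma$, which has probability $1/(q+1)$, then $\lfloor x_k/\sigma\rfloor=a_k$ for $k<L$. From time $L$ on, the state is $(\frac12+u)\mathbf 1$ in the first system and $u\mathbf 1$ in the second. If $u\ge\sigma$, the systems have the same $x_1$, and both stay at $(\frac12+u)\mathbf 1$ from time $2$ on. ∎

No number of trajectories of length $L$ distinguishes these systems, although their probabilities of ever producing a $1$ differ by $1/(q+1)$. In fixed dimension, estimation with error $\gamma$ and confidence above $\frac12$ therefore needs a horizon of order at least $\gamma^{-(n-1)}$. Exponential dependence on $n$ is also unavoidable.

### 5.2 Role of the Assumptions

The exceptional offsets cannot be removed. Take $F(x,u)=\min(x+\tau,\frac12)+u$ with $x_0=0$ and the predicate $x\ge\frac12$. At $u=0$ the output first changes at time $\lceil1/(2\tau)\rceil$, which is unbounded as $\tau\downarrow0$.

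A random offset does not suffice without monotonicity. Let $n=2$ and

$$F(x,u)=\big((x^{(1)}-x^{(2)}+\tau)\bmod\tfrac12,\ 0\big)+u\mathbf 1,$$

with $\tau$ irrational. The difference of the coordinates follows an irrational rotation for every offset. The output of the predicate $x^{(1)}\ge\frac12$ is not eventually periodic for any $u\in(0,\frac12)$.

## 6 Conclusions and Future Work

For bounded monotone systems with a random offset acting on every coordinate, observed through monotone predicates, finite trajectories certify infinite behaviours. The required length depends only on the dimension, the number of predicates, the density bound and the tolerance.

The constants are far too large for direct numerical use. We have also not closed the gap between the polynomial lower bound and the quasi-polynomial upper bound. The loss arises because one level of our construction may multiply the period by a power of $1/\eta$, while it is only shown to use up a fixed fraction of the volume. Whether a polynomial horizon suffices in each fixed dimension remains open.

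## A Proofs

Throughout, $x_0$ is fixed and $x_k(u)$ is the trajectory with offset $u$. For $I=[a,b]\subseteq U$ define

$$z_k(I)=x_k(b)-x_k(a),\qquad w(I)=\liminf_{k}\|z_k(I)\|_1,\qquad V(I)=\liminf_k G(z_k(I)),$$

where $G(z)=(z_1\cdots z_n)^{1/n}$. On nonnegative vectors, $G$ is monotone, homogeneous and superadditive. The last property is the Brunn–Minkowski inequality for boxes.

Assumption A gives $|I|\mathbf 1\le z_k(I)\le\mathbf 1$ for $k\ge1$. Hence

$$|I|\le V(I)\le1.\tag{3}$$

The increments $z_k$ over subintervals of $I$ with disjoint interiors sum to at most $z_k(I)$.

### A.1 Comparing Trajectories at Different Times

For $p\in\mathbb Z$ and $a,b\in U$, write $a\preceq_pb$ if $a\le b$ and $x_{k+p}(a)\le x_k(b)$ for some $k\ge\max(0,-p)$. Assumption A then gives

$$x_{k+p}(a)+(b-a)\mathbf 1\le x_k(b)\quad\text{for all large }k.\tag{4}$$

The relation persists when $a$ decreases or $b$ increases. Moreover, $a\preceq_pb\preceq_qc$ implies $a\preceq_{p+q}c$.

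**Lemma 2 (sliding).** *Let $a\preceq_pb$ and $c\in[a,b]$. If $w([a,c])<b-a$, then $c\preceq_pb$. If $w([c,b])<b-a$, then $a\preceq_pc$.*

*Proof.* In the first case, $x_{k+p}(c)\le x_{k+p}(a)+(b-a)\mathbf 1$ for arbitrarily large $k$. In the second, $x_k(b)-(b-a)\mathbf 1\le x_k(c)$ for arbitrarily large $k$. Combine these with (4). ∎

Call $[a,b]$ *$d$-locked from time $T$* if $x_k(a)\le x_{k'}(b)$ for all $k,k'\ge T$ with $k\equiv k'\pmod d$. Call it *$d$-locked* if this holds for some $T$. In that case $a\preceq_pb$ for all $p\in d\mathbb Z$, and the interval is also locked for every positive multiple of $d$.

**Lemma 3 (closing).** *Let $[c-\delta,c+\delta]\subseteq U$, and let $d,M\ge1$ be integers. Suppose the points $x_{k+jd}(c)$, $0\le j\le M^n$, lie in a cube of side $M\delta$. Then $[c-\delta,c+\delta]$ is $q$-locked from time $k+(M^n-1)d$, for some multiple $q$ of $d$ with $q\le M^nd$.*

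*Proof.* By pigeonhole, two of the listed times $s<s+q$ satisfy $\|x_{s+q}(c)-x_s(c)\|_\infty\le\delta$. If $x_t(c+\delta)\ge x_s(c)$, then $q$ steps of Assumption A give

$$x_{t+q}(c+\delta)\ge x_{s+q}(c)+\delta\mathbf 1\ge x_s(c).$$

Start from $t=s$, and argue symmetrically for $c-\delta$. We obtain

$$x_{s+jq}(c-\delta)\le x_s(c)\le x_{s+j'q}(c+\delta)\qquad\text{for all }j,j'\ge0 .$$

Advancing the two outer trajectories by the same number of steps shows that the interval is $q$-locked from time $s$. ∎

Fix an integer $\chi\ge16$. Call $u\in U$ *regular* if $w(I)\le\chi|I|$ for every closed interval $I\subseteq U$ containing $u$. Define

$$\phi_p(u)=\inf\{b\in U:u\preceq_pb\},\qquad D_p(u)=\phi_p(u)-u,$$

with $\inf\emptyset=\infty$. The function $\phi_p$ is nondecreasing.

**Lemma 4.** *The irregular offsets have measure at most $2n/\chi$. Whenever the values of $D$ involved are finite, the following hold.*

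*(i) If $u$ is regular, $v\in U$ and $|v-u|<D_p(u)/\chi$, then $\phi_p(v)=\phi_p(u)$.*

*(ii) If $u$ is regular, then $D_{p+q}(u)\le\chi\max(D_p(u),D_q(u))$.*

*(iii) If $D_p(u)>0$ and $\phi_p(u)$ is an interior point of an interval $I=[a,b]\subseteq U$, then $w(I)\ge D_p(u)$.*

*Proof.* The first claim is the Hardy–Littlewood covering argument. The irregular set is a union of nondegenerate intervals with $|I|<w(I)/\chi$, and differs from the union of their interiors by a countable set. Any compact subset of the latter is covered by two finite families of these intervals, each with disjoint interiors. In each family, the values $w(I)$ sum to at most $n$.

(i) Let $v>u$ and $u\preceq_pb$. Then $v\le b$ and $w([u,v])<D_p(u)\le b-u$, so $v\preceq_pb$ by Lemma 2. Thus $\phi_p(v)=\phi_p(u)$.

Now let $v<u$, and suppose $\phi_p(v)<\phi_p(u)$. Choose $b<\phi_p(u)$ with $b>\phi_p(v)$ and $b>u+\chi(u-v)$. Then $v\preceq_pb$ and $w([v,u])<b-v$. Lemma 2 gives $u\preceq_pb$, a contradiction.

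(ii) Let $s>\max(D_p(u),D_q(u))$. It suffices to show $D_{p+q}(u)\le\chi s$. If $u+\chi s\ge\max U$, this follows from finiteness. Otherwise take any $b\in U$ with $b>u+\chi s$. We have $u\preceq_pu+s$ and $u\preceq_qb$. Since $w([u,u+s])<b-u$, Lemma 2 gives $u+s\preceq_qb$. Hence $u\preceq_{p+q}b$.

(iii) Put $c=\max(a,u)$, so that $c<\phi_p(u)<b$. Then $u\preceq_pb$ holds and $u\preceq_pc$ fails. By Lemma 2, $w(I)\ge w([c,b])\ge b-u\ge D_p(u)$. ∎

### A.2 Cells and the Volume Inequality

A *cell* is a pair $(J,d)$, where $J=[a,b]\subseteq U$ is nondegenerate and its two end pieces of length $|J|/\chi$ are $d$-locked. Its *core* is $[a+|J|/\chi,\ b-|J|/\chi]$, and its *inner core* is $[a+2|J|/\chi,\ b-2|J|/\chi]$. For $v$ in the core and $p\in d\mathbb Z$, locking gives $a\preceq_pv\preceq_pb$ and

$$x_k(a)\le x_{k+p}(v)\le x_k(b)\quad\text{for all large }k.\tag{5}$$

For $u$ in the core, put

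$$r(u)=\sup_{p\in d\mathbb Z}D_p(u)\le b-u .$$

To each regular $u$ in the inner core with $r(u)>0$, assign the half-open dyadic interval $I\ni u$ with

$$\frac{r(u)}{2\chi^3}<|I|\le\frac{r(u)}{\chi^3}.\tag{6}$$

The *children* of the cell are the closures of the maximal assigned intervals. They have disjoint interiors, lie in the core, and cover all such $u$. For each child $I$, fix a point $u_I$ to which it was assigned, and put $r_I=r(u_I)$. Also fix $p_I\in d\mathbb Z$ with $D_{p_I}(u_I)>r_I/2$.

**Lemma 5.** *For each child $I$ there is $d_I\le\chi^{14n}d$ such that $(I,d_I)$ is a cell.*

*Proof.* Write $u=u_I$ and $r=r_I$, and set

$$a'=\max(a,\,u-3\chi r),\qquad b'=\min(b,\,u+2r).$$

Then $b'-u\ge r$ and $I\subseteq[a',b']$. We claim that $a'\preceq_pc\preceq_pb'$ for all $c\in I$ and $p\in d\mathbb Z$.

First, $u\preceq_pb'$: this follows from locking if $b'=b$, and from the definition of $r$ otherwise. It gives $c\preceq_pb'$ directly when $c\le u$. When $c>u$, use Lemma 2 with $w([u,c])\le\chi|I|<r$.

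Next, if $a'=a$, then $a'\preceq_pc$ by locking. Otherwise, $a'\preceq_pb'$ and

$$w([c,b'])\le w([\min(c,u),b'])\le3\chi r<b'-a',$$

so Lemma 2 gives $a'\preceq_pc$. This proves the claim.

Apply the claim with the shifts $\pm jd$, $0\le j\le\chi^{7n}$. For a given $c$ and all large $k$, the points $x_{k+jd}(c)$ lie between $x_k(a')$ and $x_k(b')$. Regularity gives $w([a',b'])\le\chi(3\chi+2)r<4\chi^2r$. Thus, for a suitable $k$, these points lie in a cube of side $4\chi^2r$.

Let $c$ be the midpoint of an end piece of $I$. By (6), the half-length $\delta$ of this piece exceeds $r/(4\chi^4)$. Hence $4\chi^2r<16\chi^6\delta\le\chi^7\delta$. By Lemma 3, the piece is $jd$-locked for some $j\le\chi^{7n}$. Multiply $d$ by the two factors obtained for the two end pieces. ∎

**Lemma 6 (volume inequality).** *The children of a cell $(J,d)$ satisfy*

$$\Big(1+\frac1{9n}\Big)\sum_IV(I)\le V(J).$$

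*Proof.* It suffices to treat a finite family of children. All sums below run over this family.

*Step 1: choice of a shift.* For $p\in d\mathbb Z$, call $I$ *$p$-active* if $D_p(u_I)\ge r_I/(2\chi)$. By Lemma 4(ii), each $I$ is $p$-active or $(p_I-p)$-active. Among the shifts $p\in d\mathbb Z$ with $|p|\le M$, the proportion for which $I$ is $p$-active is therefore at least $\frac12-o(1)$ as $M\to\infty$. Averaging gives a single $p$ with

$$\sum_{I\text{ active}}V(I)\ge\frac13\sum_IV(I).\tag{7}$$

Fix this $p$. For an active child, (6) gives $|I|<D_p(u_I)/\chi$. By Lemma 4(i), $\phi_p$ has a constant value $t_I$ on $I$, and $\max I<t_I\le b$.

*Step 2: no $t_I$ lies in a child.* Suppose $t_I\in I'$. Apply Lemma 4(iii) to slightly enlarged copies of $I'$, and use the regularity of $u_{I'}$. In the limit, $D_p(u_I)\le\chi|I'|$. Since $I$ is active,

$$r_I\le2\chi^2|I'|\le\frac{2r_{I'}}{\chi}\le\frac{r_{I'}}8 .$$

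On the other hand,

$$|u_I-u_{I'}|\le D_p(u_I)+|I'|\le(\chi+1)|I'|<\frac{r_{I'}}{2\chi}.$$

Lemma 4(i), applied at $u_{I'}$ with the shift $p_{I'}$, now gives $\phi_{p_{I'}}(u_I)>u_{I'}+r_{I'}/2$. Hence $r_I>r_{I'}/2-r_{I'}/(2\chi)>r_{I'}/4$, a contradiction.

*Step 3: each jump dominates one coordinate.* For each distinct value $t$ among the $t_I$, let $B_t=[t-\sigma,t+\sigma]\cap J$. By Step 2, we can choose $\sigma>0$ so that these intervals are disjoint from each other and from the children in the family.

Let $v^-$ and $v^+$ be the smallest and largest points of the active children with $t_I=t$. Then $\phi_p(v^\pm)=t$ and $v^+<\min B_t<t$. So $v^-\preceq_p\min B_t$ fails. Also $v^+\preceq_p\max B_t$ holds; if $t=b$, this follows from locking. For every large $k$ there is thus a coordinate $i=i(t,k)$ with

$$x_k(\min B_t)_i<x_{k+p}(v^-)_i\le x_{k+p}(v^+)_i\le x_k(\max B_t)_i .$$

Consequently,

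$$z_k(B_t)_i\ge\sum_{I\text{ active},\ t_I=t}z_{k+p}(I)_i.\tag{8}$$

*Step 4: adding the two phases.* For large $k$,

$$z_k(J)\ge\sum_Iz_k(I)+\sum_tz_k(B_t),\qquad z_k(J)\ge\sum_Iz_{k+p}(I).$$

The first inequality follows from disjointness, and the second from (5). Adding them and using (8), we get

$$2z_k(J)\ge\sum_Iz_k(I)+\sum_I\tilde z_I .$$

Here $\tilde z_I$ is $z_{k+p}(I)$, with coordinate $i(t_I,k)$ doubled if $I$ is active. Doubling one coordinate multiplies $G$ by $2^{1/n}$, whichever coordinate it is. Apply $G$, use superadditivity, and take lower limits:

$$2V(J)\ge2\sum_IV(I)+(2^{1/n}-1)\sum_{I\text{ active}}V(I).$$

The result follows from (7), since $(2^{1/n}-1)/6\ge(\ln2)/(6n)\ge1/(9n)$. ∎

### A.3 Proof of Theorem 1

We may assume $|U|>\eta$. Take $\chi=\lceil84n/\eta\rceil$ and $\nu=\lceil10n\ln(2/\eta)\rceil$.

The end pieces of $U$ have half-length at least $\chi^{-2}$. Lemma 3 with $M=\chi^2$ therefore gives a cell $(U,d_0)$ with $d_0\le\chi^{4n}$. Call it generation $0$, and form later generations by taking children.

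By Lemma 5, cells of generation $j$ have $d\le\chi^{14n(j+1)}$. By Lemma 6 and (3), their total length is at most $(1+\frac1{9n})^{-j}$. These bounds sum to $9n+1\le10n$.

We discard four sets of offsets:

- the irregular offsets, of measure at most $2n/\chi$;
- the offsets lying in some cell but outside its inner core, of measure at most $40n/\chi$;
- the cells of generation $\nu$, of measure at most $e^{-\nu/(10n)}\le\eta/2$;
- the countably many discontinuities of the nondecreasing functions $L_{d,s}(v)=\liminf_jx_{s+jd}(v)$, for $d\ge1$ and $s\ge0$.

Their total measure is at most $\eta$.

Follow a remaining offset $u$ down the generations. It lies in the inner core of each cell containing it, and passes to a child whenever $r(u)>0$. It does not reach generation $\nu$. Hence $r(u)=0$ in some cell with $d\le\chi^{14n\nu}=Q(\eta)$. That is, $u\preceq_pv$ for all $p\in d\mathbb Z$ and all $v>u$ in $U$.

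Given $b>u$ in $U$, choose $v\in(u,b)$. By Lemma 3, $[v,b]$ is $q$-locked for some multiple $q$ of $d$. For $k\equiv k'\pmod d$, choose $p\in\{0,d,\dots,q-d\}$ with $k-p\equiv k'\pmod q$. Only finitely many shifts are involved, so for all large $k,k'$,

$$x_k(u)\le x_{k-p}(v)\le x_{k'}(b).$$

Thus $\limsup_jx_{s+jd}(u)\le L_{d,s}(b)$. Letting $b\downarrow u$ shows that $x_{s+jd}(u)$ converges to $\xi_s:=L_{d,s}(u)\in X$, and $\xi_{s+d}=\xi_s$.

Since $F$ may be discontinuous, it remains to check that the limit is an orbit. Let $a<u<b$ in $U$. By the gap in Assumption A, $x_{s+jd}(a)\le\xi_s\le x_{s+jd}(b)$ for large $j$. Applying $F$ and taking lower limits gives

$$L_{d,s+1}(a)\le F(\xi_s,u)\le L_{d,s+1}(b).$$

Letting $a,b\to u$ yields $F(\xi_s,u)=\xi_{s+1}$. ∎

### A.4 Proof of Theorem 2

Let $Q=Q(\eta/2)$ and $\delta=\eta/(12mQ^2)$. For each predicate $g$, each $d\le Q$ and each $0\le s<d$, define

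$$\underline g_{d,s}(v)=\liminf_jg(x_{s+jd}(v),v),\qquad\overline g_{d,s}(v)=\limsup_jg(x_{s+jd}(v),v).$$

These are at most $2mQ^2$ nondecreasing $\{0,1\}$-valued functions, and each has at most one switching point. Discard the offsets within distance $\delta$ of a switching point or of an endpoint of $U$. They have measure at most $6mQ^2\delta=\eta/2$. Discard also the exceptional set of Theorem 1 for $\eta/2$.

Let $u$ be a remaining offset, and let $d\le Q$ be the period of its limit orbit. By convergence and Assumption A, for large $k\equiv k'\pmod d$,

$$x_k(u)\le x_{k'}(u)+\delta\mathbf 1\le x_{k'}(u+\delta).$$

Hence $\overline g_{d,s}(u)\le\underline g_{d,s}(u+\delta)$. Both functions are constant on $[u-\delta,u+\delta]$, so they share one value $c_{g,s}$ there.

Apply Lemma 3 with $k=0$ and $M=\lceil2/\delta\rceil$ to $[u-\delta,u]$ and to $[u,u+\delta]$. These intervals are locked from time $T=(M^n-1)d$, for multiples $q^-$ and $q^+$ of $d$ respectively. For $k\ge T$ with $k\equiv s\pmod d$, and every $j\ge0$,

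$$g\big(x_{k+jq^-}(u-\delta),u-\delta\big)\le g(x_k(u),u)\le g\big(x_{k+jq^+}(u+\delta),u+\delta\big).$$

Both outer terms equal $c_{g,s}$ for large $j$. Every predicate, and hence the output, is therefore $d$-periodic from time $T$. Finally, $T+d=M^nd\le K(\eta)$. ∎
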